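# On the oracle constant and the critical degree of rolling-origin Volterra forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closed-loop Volterra predictor whose memory, degree and ridge penalty are selected by rolling-origin validation and which is then refitted on all $T$ observations. Das, Movahedifar and Dickhaus proved oracle bounds for this procedure on growing grids. We strengthen their theorem without changing the procedure. First, we remove the square root of the effective dimension from both their growth condition and their rate. Under geometric strong mixing, the admissible dimension can rise from about $T^{1/3}$ to almost $T$. Second, for homoscedastic innovations we prove an oracle inequality with the best possible leading constant $\log(1/\kappa)/(1-\kappa)$, where $\kappa T$ is the first forecasting origin. In their Gaussian example, its remainder is $T^{-1}$ up to logarithms, whereas their remainder is about $T^{-1/20}$. Third, we show that $\frac12\log T$ is the critical degree for nonlinear autoregressions with bounded regression function and Gaussian noise. Below it the selected predictor is consistent. Above it the risk can diverge polynomially.

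**Keywords:** Volterra series; rolling-origin validation; recursive residuals; oracle inequality; strong mixing.

**MSC Classification:** 62M10, 62M20, 62G08.

## 1 Introduction

A nonlinear time series can be forecast by a polynomial in its recent values. This is the closed-loop form of the Volterra expansion, and it can be fitted by polynomial kernel ridge regression (Franz and Schölkopf, 2006). The user must choose a memory $m$, a degree $p$ and a penalty $\lambda$. Rolling-origin validation makes this choice by comparing past one-step forecast errors.

The closest earlier result is Theorem 4.18 of Das, Movahedifar and Dickhaus (2023), referred to below as DMD. It involves a sampling error $\rho_T$ and the effective dimension $d_T$ of the largest model. If $\rho_T\sqrt{1+d_T}\to0$, the selected predictor comes within $O_p(\rho_T\sqrt{1+d_T})$ of the best risk on the grid. This condition forces $d_T^3=o(T)$. The corollaries of DMD allow degree $\frac1{10}\log T$ for Gaussian processes, with remainder $T^{-1/20}(\log T)^{3/2}$, and degree $O(\log\log T)$ for nonlinear autoregressions.

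More is known about a single prescribed model. Least squares can be stable at nearly linear dimension for independent data (Cohen et al., 2013; Belloni et al., 2015). The same holds under $\beta$-mixing for bounded or trimmed regressors (Chen and Christensen, 2015). These results do not control a rolling-origin score, in which each fit is evaluated at a lag vector that depends on it.

Selection by accumulated forecast errors was analysed by Wei (1992) in fixed dimension. Ing (2007) treated unpenalised linear autoregressions with independent innovations and order below $\sqrt T$, and the factor $\log(1/\kappa)/(1-\kappa)$ already appears in that work.

The instability of high-degree least squares on Gaussian samples was documented numerically by Tang and Zhou (2014). Weinberger (2026) uses the concentration of Hermite polynomials near $2\sqrt p$ in a study of sampling thresholds on the Boolean cube. Instability of some candidates does not settle the behaviour of a selector, since validation might reject them.

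We determine the oracle constant for penalised, nonlinear and possibly misspecified candidates, and we locate the degree at which validation stops protecting the refit. To our knowledge, both results are new. The main tool is the recursive-residual identity of Brown et al. (1975), used for model selection by Wei (1992) and for ridge regression by Azoury and Warmuth (2001). We adapt it to a penalty that grows with the origin.

Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

### 1.1 Notation and conventions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ are the operator and Frobenius norms, and $\preceq$ is the positive semidefinite order. An *interval* $I$ is a set of consecutive integers in $\{1,\dots,T\}$. We put $\Lambda=\log T$. Limits are taken as $T\to\infty$. Constants $C$ may change between occurrences, but depend neither on $T$ nor on the candidate.

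## 2 Regularised Volterra estimation and rolling-origin selection

Throughout, $\{Y_t:t\in\mathbb Z\}$ is strictly stationary with $0<\mu_2=\mathbb EY_0^2<\infty$. Its strong-mixing coefficients are $\alpha_Y(h)$. Put
$$\mathcal F_t=\sigma(Y_j:j\le t),\qquad f_t^\star=\mathbb E[Y_t\mid\mathcal F_{t-1}],\qquad U_t=Y_t-f_t^\star .$$
Let $X_t=(Y_{t-1},Y_{t-2},\dots)$, cut to the required length. The risk and excess risk of a function $f$ are
$$R(f)=\mathbb E\{Y_0-f(X_0)\}^2,\qquad \mathcal E(f)=R(f)-\mathbb EU_0^2=\mathbb E\{f(X_0)-f_0^\star\}^2 .$$
A fitted function is held fixed in these expectations.

The kernel $\sum_{n=0}^p(x^\top z)^n$ on $\mathbb R^m$ generates the space $\mathcal H_{m,p}$ of polynomials $f=\sum_\alpha a_\alpha x^\alpha$ of degree at most $p$, with
$$\|f\|_{\mathcal H}^2=\sum_\alpha a_\alpha^2\,\frac{\alpha_1!\cdots\alpha_m!}{(\alpha_1+\dots+\alpha_m)!}.$$
This norm is unchanged when $m$ or $p$ is increased.

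Let $\mathcal G_T$ be a deterministic finite set of candidates $\tau=(m,p,\lambda)$ with $\lambda>0$. Let $m_T$ and $p_T$ be its largest memory and degree, and let $a_T$ be its smallest penalty. Put $D_T=\binom{m_T+p_T}{p_T}$. Fix a first origin $s=s_T\in(m_T,T)$, and put
$$N=T-s,\qquad \nu=\min(s-m_T,N),\qquad n_r=r-m .$$
For $s\le r\le T$, define
$$\hat f_{r,\tau}=\arg\min_{f\in\mathcal H_{m,p}}\Big[\frac1{n_r}\sum_{t=m+1}^r\{Y_t-f(X_t)\}^2+\lambda\|f\|_{\mathcal H}^2\Big],$$
$$\mathrm{RO}_T(\tau)=\frac1N\sum_{t=s+1}^T\{Y_t-\hat f_{t-1,\tau}(X_t)\}^2 .$$
Let $\hat\tau$ minimise $\mathrm{RO}_T$, and put $\hat f_T^{\rm RO}=\hat f_{T,\hat\tau}$. This is the procedure of DMD.

Let $f_\tau$ minimise $R(f)+\lambda\|f\|_{\mathcal H}^2$ over $\mathcal H_{m,p}$, and put $Q(\tau)=R(f_\tau)$. Let $\psi_\tau$ list the monomials of $\mathcal H_{m,p}$, scaled to unit norm. Put $\mathbf G_\tau=\mathbb E\,\psi_\tau(X_0)\psi_\tau(X_0)^\top$, and let $\hat{\mathbf G}_{r,\tau}$ be its sample version over $m<t\le r$. The symbols $\psi_T$ and $\mathbf G_T$ refer to $\mathcal H_{m_T,p_T}$, and $\mathbf G_T$ is assumed finite.

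## 3 Theoretical results

Choose a deterministic $a\in[0,a_T]$ such that $\mathbf G_T+a\mathbf I$ is invertible. This number enters only the analysis, and DMD take $a=a_T$. Define
$$\xi_t=(\mathbf G_T+a\mathbf I)^{-1/2}\psi_T(X_t),\qquad \ell_t=|\xi_t|^2,\qquad d_T=\mathbb E\ell_0,\qquad L_T(q)=\|Y_0^2+\ell_0\|_q .$$

### 3.1 Uniform consistency

**Assumption 3.1 (General dependence).** For a fixed $q>2$,
$$\epsilon_T:=\frac{L_T(q)\Lambda}{\nu}\Big[T\Big\{m_T+\sum_{h=1}^T\alpha_Y(h)^{1-2/q}\Big\}\Big]^{1/2}\to0 .$$

**Assumption 3.2 (Geometric mixing).** The coefficients $\alpha_Y(h)$ decay geometrically, $s/T\to\kappa\in(0,1)$, and for a fixed $q>1$,
$$\epsilon_T:=\big\{L_T(q)\,T^{1/q-1}(m_T+\Lambda)\Lambda^2\big\}^{1/2}\to0 .$$

Assumption 3.2 implies $m_T=o(T)$ and $\nu\asymp T$.

**Theorem 3.3 (Uniform consistency on larger grids).** *Suppose Assumption 3.1 or Assumption 3.2 holds.*

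*(i) Each of the following is $O_p(\epsilon_T)$, uniformly in $\tau\in\mathcal G_T$ and $s\le r\le T$:*
$$\big\|(\mathbf G_\tau+\lambda\mathbf I)^{-1/2}(\hat{\mathbf G}_{r,\tau}-\mathbf G_\tau)(\mathbf G_\tau+\lambda\mathbf I)^{-1/2}\big\|_{\rm op},$$
$$|R(\hat f_{r,\tau})-Q(\tau)|,\qquad |\mathrm{RO}_T(\tau)-Q(\tau)| .$$

*(ii) Both $R(\hat f_T^{\rm RO})-\min_\tau Q(\tau)$ and $R(\hat f_T^{\rm RO})-\min_\tau R(\hat f_{T,\tau})$ are $O_p(\epsilon_T)$.*

*(iii) Suppose also that $Y_0$ has all moments and satisfies the Carleman condition $\sum_j\|Y_0\|_{2j}^{-1}=\infty$. If $\mathcal G_T$ contains a sequence of candidates with $m,p\to\infty$ and $\lambda\to0$, then $\mathcal E(\hat f_T^{\rm RO})\to0$ in probability.*

**Remark 3.4 (Comparison with DMD).** For $a=a_T$, the quantity in Assumption 3.1 equals their $\rho_T$ up to constants. Theorem 3.3 therefore removes the factor $\sqrt{1+d_T}$ from their growth condition and from their score and oracle rates, with no added hypothesis.

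### 3.2 The oracle constant

The rate $\epsilon_T$ is governed by the largest model. The next theorem shows that the selector adapts to the best one.

**Assumption 3.5 (Innovations and grid size).** The conditional variance $\mathbb E[U_0^2\mid\mathcal F_{-1}]=\sigma^2>0$ is constant. Moreover, $\|Y_0\|_j\le C\sqrt j$ for all $j\ge1$, and $\mathcal G_T$ has at most $T^C$ elements.

Define
$$v_\tau=\operatorname{tr}\{\mathbf G_\tau^2(\mathbf G_\tau+\lambda\mathbf I)^{-2}\},\qquad W_\tau=\mathcal E(f_\tau)+\frac{\sigma^2v_\tau}T,\qquad c_\kappa=\frac{\log(1/\kappa)}{1-\kappa}>1 .$$

**Theorem 3.6 (Oracle inequality with optimal constant).** *Suppose Assumption 3.2 holds with $a=0$, and Assumption 3.5 holds. There are random variables $C_T$, $\eta_T=o_p(1)$ and*
$$r_T=O_p\Big(\frac{\Lambda^{11}+\epsilon_T^2D_T\Lambda}{T}\Big)$$
*such that, simultaneously for all $\tau\in\mathcal G_T$,*
$$\Big|\mathrm{RO}_T(\tau)-C_T-\mathcal E(f_\tau)-c_\kappa\frac{\sigma^2v_\tau}T\Big|+\big|\mathcal E(\hat f_{T,\tau})-W_\tau\big|\le\eta_TW_\tau+r_T. \tag{3.1}$$
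*Consequently,*
$$\mathcal E(\hat f_T^{\rm RO})\le\{c_\kappa+o_p(1)\}\min_{\tau\in\mathcal G_T}\mathcal E(\hat f_{T,\tau})+O_p\Big(\frac{\Lambda^{11}+\epsilon_T^2D_T\Lambda}{T}\Big). \tag{3.2}$$
*The term $\epsilon_T^2D_T\Lambda$ can be omitted if $\lambda\mathbf I\preceq C\mathbf G_\tau$ for every candidate.*

The experiments of DMD use $\kappa=0.6$, for which $c_\kappa\approx1.28$.

**Remark 3.7 (The constant cannot be lowered).** Take a centred Gaussian AR(1) process with nonzero coefficient, and fix $1<c'<c_\kappa$. Use the two candidates $\tau_1=(1,1,\lambda_T)$ and $\tau_2=(m_T,1,1/T)$, with $m_T=\lfloor T^{1/10}\rfloor$. By continuity, choose $\lambda_T$ so that $\mathcal E(f_{\tau_1})=c'\sigma^2m_T/T$.

Here $v_{\tau_1}\le2$, $v_{\tau_2}\sim m_T$, $\mathcal E(f_{\tau_2})=O(1/T)$ and $L_T(2)=O(m_T)$. By (3.1), $\tau_1$ is selected with probability tending to one. The ratio of its excess risk to the best fitted excess risk tends to $c'$.

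### 3.3 Explicit growth conditions and the critical degree

**Corollary 3.8 (Gaussian processes).** *Let $\{Y_t\}$ be nonconstant, Gaussian and geometrically strongly mixing, and let $s/T\to\kappa\in(0,1)$. For arbitrary penalties, Assumption 3.2 holds with $a=0$ in each of these cases:*

*(a) $p_T=o(\Lambda)$ and $m_TD_T\le T^{1-\delta}$ for some $\delta>0$;*

*(b) $\max(m_T,p_T)\le\frac3{10}\Lambda$;*

*(c) $m_T=o(\Lambda)$ and $p_T\le c\Lambda$ for some $c<\frac12$.*

*Hence Theorem 3.3 applies, and so does Theorem 3.6 if the grid has polynomial size. If $\max(m_T,p_T)\le\Lambda/10$, then $\epsilon_T=o(T^{-1/4})$ and the remainder in (3.2) is $O_p(\Lambda^{11}/T)$.*

If $p_T\to\infty$ and $D_T\le T$, then $m_T=T^{o(1)}$, because $D_T\ge m_T^k/k!$ eventually for each fixed $k$. Case (a) then covers every dimension up to $T^{1-\delta}$. The exponent one is optimal for Theorem 3.3(i). Indeed, for a candidate of dimension greater than $T$ with $\lambda\mathbf I\preceq\mathbf G_\tau$, the matrix $\hat{\mathbf G}_{r,\tau}$ is singular and the matrix error is at least $1/2$.

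Now consider the stationary nonlinear autoregression
$$Y_t=g(Y_{t-1},\dots,Y_{t-k})+\sigma Z_t, \tag{3.3}$$
where $g$ is bounded and measurable, $\sigma>0$, and $Z_t$ is standard normal and independent of $\mathcal F_{t-1}$. This class contains the models $N_1$, $C_a$, $J_a$ and ESTAR of DMD.

**Theorem 3.9 (Critical degree).** *Let $s/T\to\kappa\in(0,1)$, $m_T=o(\log T)$ and $p_T/\log T\to c<\infty$.*

*(i) If $c<\frac12$, every process (3.3) satisfies Assumption 3.2 with $a=0$ and the Carleman condition. Thus Theorem 3.3 applies for arbitrary penalties. For grids of polynomial size, (3.2) holds with remainder $O_p(\Lambda^{11}/T)$.*

*(ii) Let $c>\frac12$, and consider $Y_t=g(Y_{t-1})+Z_t$ with the bounded analytic function*
$$g(x)=\sum_{k\ge1}e^{-\omega_k}\cos(\omega_kx),\qquad \omega_k=2^{3^k}.$$
*Suppose that all penalties are at most $T^{-\gamma}$ for some $\gamma>0$, and that some candidate has memory $1$ and degree $p_T$. Then there are $\eta>0$ and $T_k\to\infty$ such that*
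$$\mathbb P\{R(\hat f^{\rm RO}_{T_k})\ge T_k^\eta\}\to1 .$$

For example, take the grid $\{1,\dots,m_T\}\times\{0,\dots,\lfloor c\log T\rfloor\}\times\{T^{-\gamma}\}$, with $m_T\to\infty$ and $m_T=o(\log T)$. The selector is consistent for all models (3.3) when $0<c<\frac12$. It is not when $c>\frac12$, although the grid still contains consistent candidates.

**Remark 3.10 (A total excess-risk rate).** Let $g(x)$ be a multiple of $\cos2x$, as in the model $C_a$. Its Taylor polynomials have bounded $\mathcal H$-norm and $L^2$ error at most $(C/\sqrt p)^p$. Suppose that $0<c<\frac12$ and that a grid of polynomial size contains $\tau=(1,p_T,1/T)$. Then $W_\tau=O(\Lambda/T)$, and so $\mathcal E(\hat f_T^{\rm RO})=O_p(\Lambda^{11}/T)$.

**Table 1.** Comparison with Theorem 4.18 of DMD and its corollaries.

| Quantity | DMD | This paper |
|---|---|---|
| Oracle difference, general dependence | $\rho_T\sqrt{1+d_T}$ | $\rho_T$ |
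| Admissible dimension | $d_T=o(T^{1/3})$ at best | up to $T^{1-\delta}$ |
| Gaussian grid with $m,p\le\Lambda/10$ | $T^{-1/20}\Lambda^{3/2}$ | $T^{-1/4}$, or $\Lambda^{11}/T$ with constant $c_\kappa$ |
| Degree for the models (3.3) | $O(\log\log T)$ | $c\log T$ for $c<\frac12$; fails for $c>\frac12$ |

## 4 Discussion

Rolling-origin validation weights the estimation variance by $c_\kappa$, because its forecasts come from shorter samples than the final fit. Theorem 3.6 shows that this is its only first-order cost.

The critical degree has a different origin. The data occupy $|x|\le\sqrt{2\log T}$, approximately, while a polynomial of degree $p$ can place its Gaussian mean square as far out as $2\sqrt p$. Once $p>\frac12\log T$, a candidate can improve its forecasts on the observed range by becoming very large outside it. Validation then prefers that candidate.

We have not treated the boundary $c=\frac12$ or found the exact boundary when $m_T\asymp\log T$. We also do not know whether $\epsilon_T^2D_T\Lambda$ can be removed from (3.2) for all penalties. The logarithmic powers have not been optimised.

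# Appendix

Appendix A collects probability bounds. Appendices B and C prove Theorems 3.3 and 3.6. Appendices D and E prove the results of Section 3.3.

## A Covariance, matrix and martingale bounds

We use three known inequalities.

First, let $V,V'$ be Euclidean random vectors, measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$. For $2<r\le\infty$, Dehling and Philipp (1982) give
$$|\mathbb E\langle V,V'\rangle-\langle\mathbb EV,\mathbb EV'\rangle|\le15\,\alpha^{1-2/r}\|V\|_r\|V'\|_r. \tag{A.1}$$

Second, if $\mathbb E|\sum_{t\in I}V_t|^2\le b|I|$ for all intervals, then
$$\mathbb E\max_I\Big|\sum_{t\in I}V_t\Big|^2\le CbT\Lambda^2. \tag{A.2}$$
This is the Rademacher–Menshov bound. It follows by splitting each interval into $O(\Lambda)$ dyadic blocks and applying Cauchy–Schwarz.

Third, let $\mathbf V_i$ be independent centred symmetric matrices, and let $r\ge8$ be a multiple of four. By Mackey et al. (2014, Corollary 7.4),
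$$\Big\{\mathbb E\operatorname{tr}\Big(\sum\mathbf V_i\Big)^r\Big\}^{1/r}\le C\sqrt r\Big\{\operatorname{tr}\Big(\sum\mathbb E\mathbf V_i^2\Big)^{r/2}\Big\}^{1/r}+Cr\Big\{\sum\mathbb E\operatorname{tr}\mathbf V_i^r\Big\}^{1/r}, \tag{A.3}$$
with an absolute constant $C$.

Following DMD, put $w_t=(Y_t,\xi_t^\top)^\top$ and $\mathbf\Gamma=\mathbb Ew_0w_0^\top$. Define
$$\hat\epsilon=\frac1\nu\Big\{1+\max_I\Big\|\sum_{t\in I}(w_tw_t^\top-\mathbf\Gamma)\Big\|_{\rm op}\Big\}.$$

**Lemma A.1.** *Under Assumption 3.1 or 3.2, $\hat\epsilon=O_p(\epsilon_T)$.*

*Proof.* Since $L_T(q)\ge\mu_2$, we have $1/\nu=O(\epsilon_T)$.

Under Assumption 3.1 we use the Frobenius argument of DMD. As $\|w_tw_t^\top\|_{\rm F}=|w_t|^2$, the covariance of these matrices at lag $h\le m_T$ is at most $L_T(q)^2$ in absolute value. At larger lags, (A.1) bounds it by $15\alpha_Y(h-m_T)^{1-2/q}L_T(q)^2$. Now apply (A.2).

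Under Assumption 3.2, fix $M\ge1$ and put $K=MT^{1/q}L_T(q)$. Then $K\le T$ eventually, and
$$\mathbb P\Big(\max_{1\le t\le T}|w_t|^2>K\Big)\le M^{-q},\qquad T\,\mathbb E\big[|w_0|^2\mathbf 1\{|w_0|^2>K\}\big]\le K. \tag{A.4}$$
Let $\mathbf V_t$ be $w_tw_t^\top\mathbf 1\{|w_t|^2\le K\}$ minus its mean. Then $\|\mathbf V_t\|_{\rm F}\le2K$ and $\mathbb E\mathbf V_t^2\preceq K\mathbf\Gamma$. Also $\|\mathbf\Gamma\|_{\rm op}\le1+\mu_2$ and $\operatorname{tr}\mathbf\Gamma\le T$.

Put $r=4\lceil\Lambda\rceil$, and choose $k=m_T+O(\Lambda^2)$ with $\alpha_Y(k-m_T)\le T^{-r}$. Consider $n\le T$ times spaced $k$ apart, and expand $\operatorname{tr}(\sum\mathbf V_t)^r$ into $n^r$ products. In each product, replace the matrices by independent copies, one time point after another, starting with the earliest.

At each step, condition on the copies already introduced. Unless all factors belong to one time, cyclicity writes the trace as
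$$\operatorname{tr}(\mathbf A_1\mathbf B_1\cdots\mathbf A_j\mathbf B_j),$$
where the $\mathbf A_i$ are powers of the current matrix and the $\mathbf B_i$ are nonempty products of the other factors. This trace is the inner product of $\bigotimes\mathbf A_i$ with a rearrangement of the entries of $\bigotimes\mathbf B_i$. The product of their Euclidean norms is at most $(2K)^r$. By (A.1), each replacement therefore changes the expectation by at most $15T^{-r}(2K)^r$. The total change over all products is at most $15r(2K)^r$.

By (A.3) and $T^{1/r}\le e^{1/4}$, the operator norm of the spaced sum has $L^r$ norm at most $C(\sqrt{rnK}+rK)$. An interval splits into at most $k$ spaced sets, each with $n\le2T/k$. There are at most $T^2$ intervals. Hence
$$\Big\|\max_I\Big\|\sum_{t\in I}\mathbf V_t\Big\|_{\rm op}\Big\|_r\le C\big(\sqrt{rkTK}+rkK\big)\le CMT\epsilon_T .$$
Together with (A.4), this proves the lemma. ∎

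Let $f_\circ$ minimise $R$ over $\mathcal H_{m_T,p_T}$. Put $\varrho_t=f_t^\star-f_\circ(X_t)$ and $x_\circ=\mathbb E\varrho_0^2$, and note that $\mathbb E\varrho_0\xi_0=0$.

**Lemma A.2.** *Under Assumption 3.2 with $a=0$,*
$$\max_I\Big|\sum_{t\in I}\varrho_t\xi_t\Big|=O_p\big\{\epsilon_T\sqrt{T(1+Tx_\circ)}\big\}.$$

*Proof.* With $K$ as above, put
$$V_t=\varrho_t\xi_t\mathbf 1\{\ell_t\le K\},\qquad V_t'=\{Y_t-f_\circ(X_t)\}\xi_t\mathbf 1\{\ell_t\le K\}.$$
We have $\mathbb E|V_0|^2\le Kx_\circ$. By (A.4) and Cauchy–Schwarz, $T|\mathbb EV_0|\le\sqrt{TKx_\circ}$. Since $f_\circ(X_t)^2\le\mu_2\ell_t$, both $V_t$ and $V_t'$ have $L^{2q}$ norm at most $CT$.

The difference $V_h'-V_h$ has conditional mean zero given $\mathcal F_{h-1}$. For $h\ge0$, the covariance of $V_0$ with $V_h$ therefore equals its covariance with $V_h'$. The latter vector depends only on $Y_{h-m_T},\dots,Y_h$. Use Cauchy–Schwarz for $h\le m_T+C\Lambda$ and (A.1) for larger $h$. This gives
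$$\mathbb E\Big|\sum_{t\in I}(V_t-\mathbb EV_t)\Big|^2\le C|I|\{(m_T+\Lambda)Kx_\circ+T^{-1}\}.$$
Now apply (A.2) and (A.4). ∎

**Lemma A.3.** *Under Assumption 3.5, let $V_t=U_t$ or $V_t=U_t^2-\sigma^2$. For every $A>0$ there is $C$ with the following property. For large $T$, any interval $I$ and any $\mathcal F_{t-1}$-measurable vectors $c_t$, with probability at least $1-T^{-A}$, either $\sum_I|c_t|^2>T^A$ or*
$$\Big|\sum_{t\in I}V_tc_t\Big|^2\le C\Lambda^4\Big(1+\sum_{t\in I}|c_t|^2\Big).$$

*Proof.* With $r=\lceil\Lambda\rceil$, we have $\|\max_{1\le t\le T}|V_t|\|_r\le Cr$. Given $b\ge1$, replace $c_t$ by zero from the first time at which the running sum of $|c_t|^2$ exceeds $b$. This preserves predictability.

The $L^r$ norm of a Hilbert-valued martingale is at most $r-1$ times that of its square function (Burkholder, 1988). The stopped sum therefore has $L^r$ norm at most $Cr^2\sqrt b$. By Markov's inequality, it exceeds $e^{A+1}Cr^2\sqrt b$ with probability at most $T^{-A-1}$. Take a union over $b=2^j\le2T^A$. ∎

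## B Recursive residuals and proof of Theorem 3.3

Fix $\tau$, and put
$$\zeta_t=(\mathbf G_\tau+\lambda\mathbf I)^{-1/2}\psi_\tau(X_t),\qquad \mathbf\Sigma=\mathbb E\zeta_0\zeta_0^\top\preceq\mathbf I,$$
$$e_t=Y_t-f_\tau(X_t),\qquad b=\mathbb Ee_0\zeta_0 .$$
Since $\mathbb EU_0\zeta_0=0$, we have $|b|^2\le\mathcal E(f_\tau)\le\mu_2$.

Parametrise $\mathcal H_{m,p}$ by $f(X_t)=f_\tau(X_t)+u^\top\zeta_t$. The population normal equation gives
$$P(u):=\lambda\|f\|_{\mathcal H}^2-\lambda\|f_\tau\|_{\mathcal H}^2=2b^\top u+u^\top(\mathbf I-\mathbf\Sigma)u,$$
and expanding the risk gives
$$R(f)-Q(\tau)=-2b^\top u+u^\top\mathbf\Sigma u. \tag{B.1}$$
The fit at origin $r$ minimises
$$J_r(u)=\sum_{t=m+1}^r\{(e_t-u^\top\zeta_t)^2+P(u)\}=\sum_{t=m+1}^re_t^2-2u^\top F_r+u^\top\mathbf A_ru,$$
where
$$F_r=\sum_{t=m+1}^r(e_t\zeta_t-b),\qquad \mathbf A_r=n_r\mathbf I+\sum_{t=m+1}^r(\zeta_t\zeta_t^\top-\mathbf\Sigma).$$
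Its minimiser is $u_r=\mathbf A_r^{-1}F_r$. For $t>s$, the minimiser of $J_t-P$ is
$$\tilde u_t=(\mathbf A_{t-1}+\zeta_t\zeta_t^\top)^{-1}(F_t+b).$$
Put $z_t=Y_t-\hat f_{t-1,\tau}(X_t)$ and $h_t=\zeta_t^\top\mathbf A_{t-1}^{-1}\zeta_t$. Let $\sum'$ denote summation over $s<t\le T$.

**Lemma B.1 (Recursive residuals).** *There are numbers $P_t\in[P(u_t),P(\tilde u_t)]$ such that*
$$\sum\nolimits'\frac{z_t^2}{1+h_t}=\sum\nolimits'e_t^2-F_T^\top u_T+F_s^\top u_s-\sum\nolimits'P_t. \tag{B.2}$$
*Moreover,*
$$\frac1N\sum\nolimits'\{Y_t-\hat f_{T,\tau}(X_t)\}^2\le\mathrm{RO}_T(\tau)+\lambda\max_{s\le r\le T}\|\hat f_{r,\tau}\|_{\mathcal H}^2. \tag{B.3}$$

*Proof.* We have
$$J_t(u)-\min J_{t-1}=(u-u_{t-1})^\top\mathbf A_{t-1}(u-u_{t-1})+(e_t-u^\top\zeta_t)^2+P(u).$$
The sum of the first two terms has minimum $z_t^2/(1+h_t)$, attained at $\tilde u_t$. Evaluating at $u_t$ and at $\tilde u_t$ shows that
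$$\min J_t-\min J_{t-1}=\frac{z_t^2}{1+h_t}+P_t,$$
with $P_t$ in the stated range. Summation gives (B.2).

Evaluating at $u_{t-1}$ bounds the same increment by $z_t^2+P(u_{t-1})$. Also $\min J_T-\min J_s\ge J_T(u_T)-J_s(u_T)$. These two inequalities give (B.3). ∎

Inequality (B.3) is the be-the-leader argument of online learning (Kalai and Vempala, 2005).

*Proof of Theorem 3.3.* We can write $\zeta_t=\mathbf C_\tau\xi_t$, where
$$\mathbf C_\tau\mathbf C_\tau^\top=(\mathbf G_\tau+\lambda\mathbf I)^{-1}(\mathbf G_\tau+a\mathbf I)\preceq\mathbf I. \tag{B.4}$$
Also $\mathbb Ef_\tau(X_0)^2+\lambda\|f_\tau\|_{\mathcal H}^2=\mathbb EY_0f_\tau(X_0)\le\mu_2$. Hence $e_t$ is the inner product of $w_t$ with a fixed vector of squared norm at most $1+\mu_2$.

On the event $\hat\epsilon\le\frac12$, the following therefore hold for all candidates and origins:
$$\|\mathbf A_r/n_r-\mathbf I\|_{\rm op}\le\hat\epsilon,\qquad |F_r|\le C\nu\hat\epsilon,\qquad \Big|\frac1N\sum\nolimits'e_t^2-Q(\tau)\Big|\le C\hat\epsilon .$$
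The first is the matrix assertion in (i). Singleton intervals give $|\zeta_t|^2\le\ell_t\le\nu\hat\epsilon$, so $h_t\le2\hat\epsilon$.

It follows that $|u_r|$, $|\tilde u_t|$ and $|P_t|$ are at most $C\hat\epsilon$, and that $|F_r^\top u_r|\le CN\hat\epsilon^2$. Now (B.1) and (B.2) bound the risk and score errors by $C\hat\epsilon$. Lemma A.1 proves (i), and (ii) follows because $\hat\tau$ minimises the score.

For (iii), the Carleman condition makes polynomials dense in $L^2$ of the law of every finite lag vector (de Jeu, 2003, Theorem 2.3). By martingale convergence, there are thus fixed polynomials $f$ with arbitrarily small $\mathcal E(f)$, as in Theorem 4.7 of DMD. Along the given candidates, eventually $Q(\tau)\le R(f)+\lambda\|f\|_{\mathcal H}^2$. Apply (ii). ∎

## C Proof of Theorem 3.6

Fix $M$ and put $\epsilon=M\epsilon_T$. Consider the event on which
$$\hat\epsilon\le\epsilon,\qquad \max_I\Big|\sum_{t\in I}\varrho_t\xi_t\Big|\le\epsilon\sqrt{T(1+Tx_\circ)},$$
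$$\Big|\sum\nolimits'(\varrho_t^2+2U_t\varrho_t)\Big|\le M(1+Tx_\circ),\qquad \sum_{t=1}^T(Y_t^2+U_t^2)\le MT .$$
By Lemmas A.1 and A.2 and Markov's inequality, its probability is eventually as close to one as desired when $M$ is large. We work on this event, and $O(\cdot)$ may depend on $M$.

Lemma A.3 is used polynomially many times. On this event, all its coefficient sequences below are bounded by a fixed power of $T$. We may therefore assume that all its bounds hold simultaneously.

Fix $\tau$. Put $d=\operatorname{tr}\mathbf\Sigma$, $v=v_\tau=\operatorname{tr}\mathbf\Sigma^2$ and $y=1+T\mathcal E(f_\tau)$, and define
$$\mathcal R=\epsilon(y+d)+\Lambda^5\sqrt{y+v},\qquad \Xi=y+d+\mathcal R .$$
Then $\epsilon\Xi=O(\mathcal R)$ and $1+Tx_\circ\le y$. Since $a=0$, (B.4) gives the relative bound
$$-\nu\epsilon\mathbf\Sigma\preceq\sum_{t\in I}(\zeta_t\zeta_t^\top-\mathbf\Sigma)\preceq\nu\epsilon\mathbf\Sigma\qquad\text{for every interval }I. \tag{C.1}$$

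**Step 1: quadratic forms in the innovations.** Let $S_r=\sum_{t=m+1}^rU_t\zeta_t$, and let $\mathbf K$ be $\mathbf I$ or $\mathbf\Sigma$. Then
$$S_r^\top\mathbf KS_r=\sum_{t=m+1}^rU_t^2\,\zeta_t^\top\mathbf K\zeta_t+2\sum_{t=m+1}^rU_t\,\zeta_t^\top\mathbf KS_{t-1}.$$
By (C.1) and $|\zeta_t|^2\le T\epsilon$, we have $\sum_t|\zeta_t|^4\le2T^2\epsilon d$. Lemma A.3 and (C.1) show that the first sum equals $n_r\sigma^2\operatorname{tr}(\mathbf K\mathbf\Sigma)+O(T\mathcal R)$.

For the second sum, partition the times after $m$ dyadically. Write $I$ and $I'$ for the left and right halves of a dyadic block, truncated at $T$, and put $S_I=\sum_{t\in I}U_t\zeta_t$. Then $S_{t-1}$ is the sum of the $O(\Lambda)$ vectors $S_I$ for which $t\in I'$. By Cauchy–Schwarz, (C.1) and Lemma A.3,
$$\sum_t(\zeta_t^\top\mathbf KS_{t-1})^2\le C\Lambda\sum_I\sum_{t\in I'}(\zeta_t^\top\mathbf KS_I)^2\le C\Lambda T\sum_I|\mathbf\Sigma^{1/2}S_I|^2\le C\Lambda^6T^2(1+v).$$
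The last step uses $\sum_t\zeta_t^\top\mathbf\Sigma\zeta_t\le2Tv$ at each dyadic level. A further use of Lemma A.3 gives, for $s\le r\le T$,
$$S_r^\top\mathbf KS_r=n_r\sigma^2\operatorname{tr}(\mathbf K\mathbf\Sigma)+O(T\mathcal R),\qquad b^\top S_r=O(\Lambda^2\sqrt y). \tag{C.2}$$
In particular, $|S_r|^2=O(T\Xi)$.

**Step 2: the fitted coefficients.** Write $f_\circ(X_t)-f_\tau(X_t)=\beta^\top\xi_t$, so that $|\beta|^2=\mathcal E(f_\tau)-x_\circ$. Then
$$e_t=U_t+\varrho_t+\beta^\top\xi_t,\qquad b=\mathbf C_\tau\beta .$$
Thus $|F_r-S_r|\le2\epsilon\sqrt{Ty}$. The matrices inverted in $u_r$ and $\tilde u_r$ equal $n_r\{\mathbf I+O(\epsilon)\}$. Hence both vectors equal $S_r/n_r+O(\epsilon\sqrt{\Xi/T})$.

For either vector $u$, (C.2) yields
$$u^\top\mathbf Ku=\frac{\sigma^2\operatorname{tr}(\mathbf K\mathbf\Sigma)}{n_r}+O(\mathcal R/T),\qquad b^\top u=O(\mathcal R/T).$$
Consequently,
$$F_r^\top u_r=\sigma^2d+O(\mathcal R),\qquad P_t=\frac{\sigma^2(d-v)}{n_t}+O(\mathcal R/T). \tag{C.3}$$
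By (B.1), also
$$\mathcal E(\hat f_{T,\tau})=\mathcal E(f_\tau)+\frac{\sigma^2v}{n_T}+O(\mathcal R/T). \tag{C.4}$$

**Step 3: the score.** Expand $e_t^2$, and apply Lemma A.3 to $\sum'U_t\beta^\top\xi_t$. This gives
$$\sum\nolimits'e_t^2=NC_T+N\mathcal E(f_\tau)+O(\mathcal R),\qquad C_T:=\frac1N\sum\nolimits'(U_t+\varrho_t)^2-x_\circ. \tag{C.5}$$
The variable $C_T$ does not depend on $\tau$.

Put $H=\sum'n_t^{-1}$ and $k_t=h_t/(1+h_t)$. The weights $k_t$ are predictable and satisfy
$$k_t\le2\epsilon,\qquad k_t=\{1+O(\epsilon)\}|\zeta_t|^2/n_t .$$
Taking traces in (C.1) and summing by parts gives $\sum'k_t=dH+O(\epsilon d)$. Lemma A.3 then gives $\sum'k_tU_t^2=\sigma^2dH+O(\mathcal R)$.

Combine this with (B.2) and (C.3). The leading terms containing $d$ cancel, leaving
$$\sum\nolimits'\frac{z_t^2-U_t^2}{1+h_t}=\sum\nolimits'(e_t^2-U_t^2)+\sigma^2vH+O(\mathcal R). \tag{C.6}$$
By (C.5) and the choice of event, the right side is $O(\Xi)$.

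Put $\delta_t=\hat f_{t-1,\tau}(X_t)-f_t^\star$. This is predictable, and $z_t^2-U_t^2=\delta_t^2-2U_t\delta_t$. By Lemma A.3, the left side of (C.6) is at least
$$\tfrac12\sum\nolimits'\delta_t^2-C\Lambda^2\Big(1+\sum\nolimits'\delta_t^2\Big)^{1/2}.$$
Hence $\sum'\delta_t^2=O(\Xi)$. Lemma A.3 now gives $\sum'k_t(z_t^2-U_t^2)=O(\mathcal R)$. Adding this to (C.6) and using (C.5), we obtain
$$\mathrm{RO}_T(\tau)=C_T+\mathcal E(f_\tau)+\frac{\sigma^2vH}{N}+O(\mathcal R/T). \tag{C.7}$$

**Step 4: conclusion.** Uniformly in $\tau$, $TH/N\to c_\kappa$ and $n_T/T\to1$. Since $d^2\le D_Tv$,
$$\mathcal R\le(\epsilon+2/\Lambda)(y+v)+\Lambda^{11}+\epsilon^2D_T\Lambda .$$
If $\lambda\mathbf I\preceq C\mathbf G_\tau$, use $d\le(1+C)v$ instead, and the last term is not needed. As $y+v=1+TW_\tau$, (C.4) and (C.7) give (3.1).

The deterministic part of the score lies between $W_\tau$ and $c_\kappa W_\tau$. Hence, for every $\tau$,
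$$(1-\eta_T)W_{\hat\tau}\le(c_\kappa+\eta_T)W_\tau+2r_T .$$
The risk expansion in (3.1) turns this into (3.2). ∎

## D Proofs of the explicit growth conditions

Write $m=m_T$ and $p=p_T$. For $a=0$, we have $\ell_0=\ell(X_0)$, where
$$\ell(x)=\sup_{0\ne f\in\mathcal H_{m,p}}\frac{f(x)^2}{\mathbb Ef(X_0)^2}.$$
Thus $\ell_0$ is unchanged by invertible affine transformations of $X_0$. For the standard Gaussian law, $\ell(x)$ is the sum $\mathcal K(x)$ of the squared orthonormal Hermite polynomials of degree at most $p$. Mehler's formula gives, for $0<z<1$,
$$\mathcal K(x)\le z^{-p}(1-z^2)^{-m/2}\exp\{z|x|^2/(1+z)\}. \tag{D.1}$$
We also use Gaussian hypercontractivity: $\|f\|_{2q}\le(2q-1)^{p/2}\|f\|_2$ for polynomials of degree at most $p$ (Janson, 1997, Chapter 5).

*Proof of Theorem 3.9(i).* The $k$-step transition density of $(Y_t,\dots,Y_{t-k+1})$ is bounded below by a fixed positive function. Doeblin's condition gives geometric mixing. Also $\|Y_0\|_j\le C\sqrt j$ and $U_t=\sigma Z_t$. This verifies the Carleman condition and the distributional part of Assumption 3.5.

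To bound $\ell_0$, rescale so that $\sigma=1$, and put $B=\sup|g|$. Let $\pi_j$ be the density of $j$ consecutive observations, and let $\varphi_j$ be the standard Gaussian density on $\mathbb R^j$. Multiplying conditional densities gives
$$\Big|\log\frac{\pi_j(x)}{\varphi_j(x)}\Big|\le B\sum_{i=1}^j|x_i|+\frac{jB^2}2. \tag{D.2}$$
For each fixed $\delta\in(0,1)$, it follows that
$$C^{-m}e^{-(1+\delta)|x|^2/2}\le\pi_m(x)\le C^me^{-(1-\delta)|x|^2/2}.$$
The lower bound gives $\ell(x)\le C^m\mathcal K(\sqrt{1+\delta}\,x)$. If $z<1/(2q-1)$, then $qz/(1+z)<\frac12$. Taking $\delta$ small and integrating (D.1), we obtain
$$\|\ell_0\|_q\le C^mz^{-p}. \tag{D.3}$$

Since $c<\frac12$, we have $c\log(2q-1)<1-1/q$ for some $q>1$ close to one. Choose $z$ close to $1/(2q-1)$. As $m=o(\Lambda)$, $\epsilon_T$ then decays as a power of $T$. Finally, $D_T\le\{e(1+p/m)\}^m=T^{o(1)}$, so $\epsilon_T^2D_T\Lambda\to0$. ∎

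*Proof of Corollary 3.8.* A nonconstant mixing Gaussian process is nondeterministic. Its lag vectors are therefore nondegenerate, and its innovations have constant positive conditional variance.

In case (a), hypercontractivity gives $\|\ell_0\|_q\le(2q-1)^pD_T$. Take $q>\max(1,1/\delta)$.

In case (b), (D.1) with $z=1/8$ gives
$$\|\ell_0\|_4\le8^p(64/63)^{m/2}3^{m/4}\le e^{2.37\max(m,p)},$$
and $2.37\times0.3<\frac34$. If $\max(m,p)\le\Lambda/10$, the same bound gives $\epsilon_T^2=O(T^{-0.51})$, while $D_T\le4^{\Lambda/10}\le T^{0.14}$.

In case (c), (D.1) implies (D.3), and the preceding proof applies. ∎

## E Proof of Theorem 3.9(ii)

We choose a frequency that polynomials of degree $p_T$ can resolve on the observed range, but not under the Gaussian law. A good score forces the refit to resolve this frequency, and this forces a large norm.

Fix $\beta$ with
$$\sqrt c<\beta<\frac{c+1/2}{\sqrt2},$$
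which is possible because $c\ne\frac12$. Work along $T=T_k=\lceil\exp(\omega_k^2/\beta^2)\rceil$. Write $\omega=\omega_k\sim\beta\sqrt\Lambda$, $m=m_T$, $p=p_T$ and $x_*=\sqrt{2\Lambda}+1$.

The notation $V\lesssim V'$ means that $\mathbb P(V\le T^\delta V')\to1$ for each $\delta>0$. The inequality is required simultaneously over all polynomials, points, candidates and origins involved. The constant $\eta>0$ may decrease between occurrences. Let $\mathbb A_0$ and $\mathbb A_1$ denote averages over $m<t\le s$ and $s<t\le T$.

We record four facts.

1. We have $D_T=T^{o(1)}$. Since $|g|\le1$, we may also assume $\max_{1\le t\le T}|Y_t|\le x_*$, an event whose probability tends to one.
2. By (D.2), $|\log(\pi_j/\varphi_j)|=o(\Lambda)$ uniformly on $|x|^2\le C\Lambda$, for $j\le m$.
3. Hence $\mathbb E[e^{Y_0^2/2}\mathbf 1\{|Y_0|\le x_*\}]\le T^{o(1)}$, and so $T^{-1}\sum_{t=1}^Te^{Y_t^2/2}\lesssim1$.
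4. If $V_t$ is a fixed function of $(Y_{t-m},\dots,Y_t)$ with $\|V_0\|_4\le T^C$, then
$$\mathbb E(\mathbb A_iV-\mathbb EV_0)^2\le T^{-1+o(1)}(1+\mathbb EV_0^2). \tag{E.1}$$
To see this, use Cauchy–Schwarz at lags up to $m+C'\Lambda$ and (A.1) at larger lags.

**Step 1: two sampling inequalities.** We claim that
$$\|f\|_{\mathcal H}^2\lesssim\mathbb A_0f^2\qquad(f\in\mathcal H_{m,p}), \tag{E.2}$$
$$f(x)^2\lesssim e^{x^2/2}\,\mathbb A_0f^2\qquad(f\in\mathcal H_{1,p},\ |x|\le x_*). \tag{E.3}$$

Let $\mathcal V\subset\mathbb R^j$, with $j\in\{1,m\}$, be a box of volume at least one. Suppose that $\pi_{\mathcal V}:=\inf_{\mathcal V}\pi_j\ge T^{-1+\delta'}$ for a fixed $\delta'>0$.

Let $\mathcal L_\alpha$ be the tensor Legendre polynomials of total degree at most $p$, orthonormal for the uniform law on $\mathcal V$. On $\mathcal V$ they satisfy $\mathcal L_\alpha^2\le(1+2p/j)^j=T^{o(1)}$. Put $w=\mathbf 1_{\mathcal V}/\{\operatorname{vol}(\mathcal V)\pi_j\}$, so that $w\le1/\pi_{\mathcal V}$ and $\mathbb Ew(X_0)=1$.

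The matrix with entries $\mathbb A_0(w\mathcal L_\alpha\mathcal L_{\alpha'})$ has mean $\mathbf I$. By (E.1), its mean squared Frobenius distance from $\mathbf I$ is at most $T^{-\delta'+o(1)}$. With probability tending to one, Cauchy–Schwarz therefore gives
$$|f(x)|^2\le2\pi_{\mathcal V}^{-1}\,\mathbb A_0f^2\sum_\alpha|\mathcal L_\alpha(x)|^2\qquad(f\in\mathcal H_{j,p},\ x\in\mathbb C^j). \tag{E.4}$$

The classical Legendre polynomial of degree $n$ is bounded by one on $[-1,1]$. By Laplace's integral formula, it is bounded by $(|u|+|u^2-1|^{1/2})^n$ at any complex $u$.

For (E.2), take $\mathcal V=[-h,h]^m$ with $h=(\Lambda/m)^{1/4}\to\infty$. Then $\pi_{\mathcal V}=T^{-o(1)}$. On the torus $|x_1|=\dots=|x_m|=1$, we have $|\mathcal L_\alpha|\le T^{o(1)}e^{p/h}=T^{o(1)}$. By Parseval's identity, $\|f\|_{\mathcal H}^2$ is at most the maximum of $|f|^2$ on this torus. So (E.4) gives (E.2).

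For (E.3), fix a small $\delta>0$. Cover $[-(1-\delta^2)x_*,(1-\delta^2)x_*]$ by a bounded number of subintervals $\mathcal V$ of length $\delta x_*$. Each satisfies the density requirement. Every $|x|\le x_*$ lies within $\delta^2x_*$ of one of them, and for that one
$$\pi_{\mathcal V}^{-1}\le T^{4\delta+o(1)}e^{x^2/2},\qquad \sum_\alpha\mathcal L_\alpha(x)^2\le T^{4c\sqrt\delta+o(1)}.$$
Since $\delta$ is arbitrary, (E.3) follows.

**Step 2: approximation on the observed range.** We construct $f_0\in\mathcal H_{1,p}$ with
$$|g(x)-f_0(x)|\le T^{-\eta}e^{x^2/4}\quad(|x|\le x_*),\qquad \|f_0\|_{\mathcal H}\le T^{o(1)}. \tag{E.5}$$
The construction uses the standard method of discretising a weighted equilibrium measure (Saff and Totik, 1997).

Let $\mu$ be the law of $\cos\theta$ when $\theta\in[0,\pi]$ has density $\pi^{-1}\{1-(2c)^{-1}\cos2\theta\}$. This density is strictly positive exactly when $c>\frac12$. For $u=(z+z^{-1})/2$ with $|z|>1$,
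$$\log|u-\cos\theta|=\log|z/2|-2\sum_{j\ge1}\frac{\cos j\theta}j\operatorname{Re}z^{-j}.$$
Therefore
$$V(u):=\int\log|u-t|\,\mu(dt)=\log|z/2|+\frac1{4c}\operatorname{Re}z^{-2}.$$
This function extends continuously to $[-1,1]$, where it equals $-\log2+(2u^2-1)/(4c)$.

Put $n=p+1$. Let $q_n$ be the monic polynomial whose zeros are the $(j-\frac12)/n$ quantiles of $\mu$, for $j=1,\dots,n$. Then $n^{-1}\log|q_n|\to V$ locally uniformly off $[-1,1]$.

The zeros are real, so $|q_n(u)|\le|q_n(\operatorname{Re}u+i\delta)|$ whenever $|\operatorname{Im}u|\le\delta$. By continuity of $V$,
$$n^{-1}\log|q_n(u)|\le V(\operatorname{Re}u)+o(1)$$
uniformly on $|\operatorname{Re}u|\le1$, $|\operatorname{Im}u|\le1/x_*$.

Let $g_k$ be the sum of the first $k$ terms of $g$. Then $|g-g_k|\le2e^{-\omega^3}\le1/T$ on $\mathbb R$, and $|g_k(x)|\le e^{\omega|\operatorname{Im}x|}$ on $\mathbb C$. Let $f_0$ interpolate $g_k$ at the zeros of $q_n(\cdot/x_*)$. Hermite's interpolation formula states that
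$$g_k(x_*u)-f_0(x_*u)=\frac1{2\pi i}\oint\frac{q_n(u)\,g_k(x_*t)}{q_n(t)(t-u)}\,dt .$$
Integrate over the ellipse $|z|=e^\varsigma$, for a fixed $\varsigma>0$. On this ellipse, $|\operatorname{Im}t|\le\sinh\varsigma$ and $V(t)\ge-\log2+\varsigma-e^{-2\varsigma}/(4c)$. For $|\operatorname{Re}x|\le x_*$ and $|\operatorname{Im}x|\le1$, we obtain
$$|g_k(x)-f_0(x)|\le T^{-\eta_0+o(1)}e^{(\operatorname{Re}x)^2/4},$$
where
$$\eta_0=c\varsigma+\tfrac14(1-e^{-2\varsigma})-\sqrt2\,\beta\sinh\varsigma .$$
At $\varsigma=0$ this expression vanishes and has derivative $c+\frac12-\sqrt2\beta>0$. Thus $\eta_0>0$ for small $\varsigma$. Real $x$ gives the first part of (E.5). The unit circle and Parseval's identity give the second.

**Step 3: one candidate has a very good score.** Let $\tau_0=(1,p,\lambda)\in\mathcal G_T$. For an origin $r$, put $\Delta=\hat f_{r,\tau_0}-f_0$ and
$$S^2=\frac1T\Big\{\sum_{t=2}^r\Delta(Y_{t-1})^2+n_r\lambda\|\Delta\|_{\mathcal H}^2\Big\}.$$
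The normal equations give
$$TS^2=\sum_{t=2}^r\{Z_t+(g-f_0)(Y_{t-1})\}\Delta(Y_{t-1})-n_r\lambda\langle f_0,\Delta\rangle_{\mathcal H}.$$
By (E.5), fact 3 and $\lambda\le T^{-\gamma}$, the terms without $Z_t$ are $\lesssim T^{1-\eta}S$ in absolute value.

For the remaining term, apply Doob's inequality to a polynomial basis that is orthonormal for $\pi_1$ restricted to $[-x_*,x_*]$. Together with (E.3) and fact 3, this gives
$$\Big|\sum_{t=2}^rZ_t\Delta(Y_{t-1})\Big|\lesssim\Big(T\int_{-x_*}^{x_*}\Delta^2\pi_1\Big)^{1/2}\lesssim\sqrt T\,S .$$
Hence $S\lesssim T^{-\eta}$.

By (E.3) and (E.5), $|\hat f_{r,\tau_0}(x)-g(x)|\lesssim T^{-\eta}e^{x^2/4}$ on $[-x_*,x_*]$. Fact 3 and Cauchy–Schwarz now yield
$$\mathrm{RO}_T(\hat\tau)-\mathbb A_1Z^2\le\mathrm{RO}_T(\tau_0)-\mathbb A_1Z^2\lesssim T^{-\eta}. \tag{E.6}$$

**Step 4: the selected refit has a large norm.** The hat matrix of a ridge fit is a contraction. Hence $\mathbb A_0\hat f_{r,\tau}^2=O_p(1)$ uniformly in $r$ and $\tau$, and (E.2) gives $\lambda\|\hat f_{r,\tau}\|_{\mathcal H}^2\lesssim T^{-\gamma}$.

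Write $\hat f=\hat f_T^{\rm RO}$ and $H=1+(\int\hat f^2\pi_m)^{1/2}$. Inequalities (B.3) and (E.6) give
$$\mathbb A_1(g-\hat f)^2+2\mathbb A_1\{Z(g-\hat f)\}\lesssim T^{-\eta}.$$
Define $\xi_t$ with $a=0$. The martingale averages $\mathbb A_1(Z\xi)$ and $\mathbb A_1(Zg)$ have norm $\lesssim T^{-1/2}$. Therefore
$$\mathbb A_1(g-\hat f)^2\lesssim T^{-\eta}H. \tag{E.7}$$

Let $\mathcal B=\{x\in\mathbb R^m:|x|^2\le16c\Lambda\}$. Its complement has standard Gaussian measure at most $2^{m/2}T^{-4c}$. Define the test function
$$\phi(x)=\cos(\omega x_1)\,\mathbf 1_{\mathcal B}(x)\,\frac{\varphi_m(x)}{\pi_m(x)} .$$
By fact 2, $|\phi|\le T^{o(1)}$. The bound (D.3) holds for every $p$ and gives $\|\xi_0\|_4\le T^C$. We may thus apply (E.1) to $g\phi$ and to the coordinates of $\xi\phi$. With (E.7), this gives
$$\Big|\int(g-\hat f)\phi\,\pi_m\Big|\lesssim T^{-\eta}H. \tag{E.8}$$

Next we show that $\phi$ is almost orthogonal to every $f\in\mathcal H_{m,p}$. By hypercontractivity,
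$$\int_{\mathcal B^c}f^2\varphi_m\le3^p2^{m/4}T^{-2c}\int f^2\varphi_m=o(1)\int f^2\varphi_m .$$
Fact 2 then gives $\int f^2\varphi_m\le T^{o(1)}\int f^2\pi_m$.

The squared moduli of the Hermite coefficients of $e^{i\omega x}$ are $e^{-\omega^2}\omega^{2j}/j!$. The Gaussian projection of $\cos(\omega x_1)$ on $\mathcal H_{m,p}$ therefore has squared norm at most
$$\mathbb P\{\mathrm{Poisson}(\omega^2)\le p\}\le\exp\Big\{-\frac{(\omega^2-p)^2}{2\omega^2}\Big\}\le T^{-\eta},$$
because $\beta^2>c$. Bounding the integral over $\mathcal B^c$ by Cauchy–Schwarz, we obtain
$$\Big|\int\hat f\phi\,\pi_m\Big|\lesssim T^{-\eta}H. \tag{E.9}$$

On the other hand, for every $j$,
$$\int\cos(\omega_jx)\cos(\omega x)\varphi_1(x)\,dx=\tfrac12\big\{e^{-(\omega-\omega_j)^2/2}+e^{-(\omega+\omega_j)^2/2}\big\}\ge0 .$$
Keeping only the term $j=k$ gives
$$\int g\phi\,\pi_m\ge\tfrac12e^{-\omega}-2^{m/2}T^{-4c}=T^{-o(1)}.$$
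Comparison with (E.8) and (E.9) shows that $H\ge T^{\eta/2}$ with probability tending to one. Since $R(\hat f)^{1/2}\ge H-1-\sqrt{\mu_2}$, the theorem follows after decreasing $\eta$. ∎
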